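# The best possible remainder in i.i.d. representations of the multivariate distribution function under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a censored regression model where censoring acts through a known index of the covariates, Lopez (2009) obtained i.i.d. representations of conditional Kaplan-Meier integrals, with a remainder of order $n^{-2/3}$ at best. We determine the smallest remainder achievable by any estimator. We consider bounded, truncated integrands and continuous censoring. The cumulative censoring hazard has smoothness $\alpha$ in the index, in variation norm, and the conditional means of the integrand have smoothness $\beta\le\alpha$. For a real index and the orders $\alpha=4$, $\beta=2$ used by Lopez, the optimal rate is $n^{-9/10}$. It becomes $n^{-12/13}$, in root mean square, if the summands are arbitrary and may depend on $n$. A weighted empirical distribution attains these rates, the first one uniformly over VC classes up to a logarithmic factor. When the index is one of several covariates and the whole distribution function is estimated, weights computed from the indices, observed times and censoring indicators cannot improve on $n^{-3/4}$. This exponent is sharp, and an estimator of another form recovers the exponent $9/10$.

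**Key words:** Right censoring; Multivariate distribution; I.i.d. representation; Minimax lower bound; Sample splitting.

## 1 Introduction

Estimators for censored data are usually studied by writing them as a mean of i.i.d. terms plus a remainder. See Lo and Singh (1986) for the Kaplan-Meier estimator, Stute (1996) for Kaplan-Meier integrals with covariates, and Du and Akritas (2002) for the conditional estimator of Beran (1981). The size of the remainder decides which properties of the i.i.d. mean carry over to the estimator.

Lopez (2009) considered the joint distribution $F$ of covariates $X$ and a censored response $Y$, when censoring acts through a known index $Z=g(X)$. He weighted the uncensored observations using Beran's estimator with bandwidth $h$. His Theorem 3.6 represents the resulting integrals, uniformly over a VC class, with remainder $O_P(\log n/(nh)+h^2)$. No bandwidth makes this bound smaller than $n^{-2/3}$. Lopez, Patilea and Van Keilegom (2013) extended the method to an estimated index, and Morenz, Wolock and Carone (2024) studied debiased estimators of survival integrals. These works give remainders $o_P(n^{-1/2})$.

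Faster remainders are known for problems with no time variable, such as a mean with missing data; see Robins, Li, Tchetgen Tchetgen and van der Vaart (2008) and especially Newey and Robins (2018). They are presented there as the fastest known rates. The usual minimax bounds do not show that they are the fastest possible, since these bounds concern the estimation error and stop at $n^{-1/2}$. We are not aware of an earlier bound below that level that applies to the remainder of every estimator.

We prove such bounds and construct estimators that attain them. Let the index have dimension $q$. Let $\alpha\ge\beta>0$ be the smoothness orders of section 3.1, with $\alpha+\beta>q/2$, and put

$$
\kappa=\min(2\alpha+2\beta,\;4\beta+q),\qquad r_n=n^{-\frac{\kappa}{\kappa+q}},\qquad r_n^*=n^{-\frac{2\alpha+2\beta}{2\alpha+2\beta+q}}. \tag{1.1}
$$

Under the assumptions of section 3.1, we obtain three results.

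- With the summands of Lopez (2009), the optimal remainder is $r_n$. For every estimator, any faster rate fails at some fixed law.
- With arbitrary summands having the correct mean, the optimal remainder is $r_n^*$, in the minimax root mean square sense.
- For the distribution function, when $q=1$, $\beta\ge1$ and $Z$ is one of several covariates, weights that ignore the other covariates have optimal exponent $3/4$. The weights of Stute and of Lopez are of this kind.

Section 2 describes the model and the estimators. Section 3 contains the theorems, and section 4 some consequences. Three technical lemmas are proved in section 6.

## 2 Model and estimation procedure

### 2.1 The model and the linear term

Let $X\in\mathbb R^d$, let $Y$ and $C$ be nonnegative, and let $Z=g(X)\in[0,1]^q$ with $g$ known. We observe $n$ independent copies $O_i$ of $O=(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=\mathbf 1_{Y\le C}$. We use the identifiability conditions of Lopez (2009):

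$$
Y\perp C\mid Z,\qquad P(Y\le C\mid X,Y)=P(Y\le C\mid Z,Y). \tag{2.1}
$$

Under (2.1), the law of $(Z,T,\delta,\delta X)$ is the same as if $C$ were independent of $(X,Y)$ given $Z$. Our estimators and the linear term below depend only on these variables, so we assume this independence when proving upper bounds.

Fix $\tau>0$, and suppose that the conditional law of $C$ has no atom in $[0,\tau]$. For $t\le\tau$ and a function $\phi$ vanishing for $y>\tau$, write

$$
S(t|z)=P(Y\ge t|Z=z),\qquad w(t|z)=e^{\Lambda(t|z)}=1/P(C>t|Z=z),
$$
$$
m(t,z)=m_\phi(t,z)=E[\phi(X,Y)\mid Y\ge t,Z=z].
$$

Let $M_i(t)=(1-\delta_i)\mathbf 1_{T_i\le t}-\Lambda(t\wedge T_i|Z_i)$ be the censoring martingale. For a bounded $\tilde m$ and a right-continuous $\tilde w$ of bounded variation with $\tilde w(0|z)=1$, define

$$
\psi(O;\tilde m,\tilde w)=\mathbf 1_{T\le\tau}\{\delta\phi(X,T)+(1-\delta)\tilde m(T,Z)\}\tilde w(T|Z)-\int_{(0,T\wedge\tau]}\tilde m(t,Z)\,d\tilde w(t|Z).
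$$

The linear term in Theorems 3.5 and 3.6 of Lopez (2009) is

$$
L_n(\phi)=\frac1n\sum_{i=1}^n\psi_i(\phi),\qquad \psi_i(\phi)=\psi(O_i;m,w)=\delta_i\phi(X_i,T_i)w(T_i|Z_i)+\int_0^\tau m\,w\,dM_i. \tag{2.2}
$$

Its mean is $\int\phi\,dF$. We write $L_n(\phi;P)$ to show its dependence on the law. The remainder of an estimator $\hat\theta_n$ is $\hat\theta_n-L_n(\phi)$.

### 2.2 The estimators

Divide $[0,1]^q$ into cubes $A$ of side $h$, and let $N=nh^q$. For $z\in A$, let $e(z)$ be the vector of monomials of degree at most $\lfloor\alpha\rfloor$, after rescaling $A$ to the unit cube. Split the sample into four folds whose sizes differ by at most one, indexed by $j$ modulo 4. Let $I_j=I_j(A)$ be the set of indices $i$ in fold $j$ with $Z_i\in A$.

For $z\in A$ and $i\in I_j$, the least squares weights on the risk set are

$$
\ell_i(t,z)=N^{-1}\mathbf 1_{T_i\ge t}\,e(z)'\Gamma_j(t)^{-1}e(Z_i),\qquad \Gamma_j(t)=N^{-1}\sum_{i\in I_j}\mathbf 1_{T_i\ge t}\,e(Z_i)e(Z_i)'.
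$$

They are set to zero if $\Gamma_j(t)$ is singular. Define

$$
\hat w_j(s,t|z)=\prod_{i\in I_j:\ \delta_i=0,\ s<T_i\le t}\{1+\ell_i(T_i,z)\},\qquad \hat w_j(t|z)=\hat w_j(0,t|z),
$$
$$
\hat m_j(t,z)=\sum_{i\in I_j}\ell_i(t,z)\,\delta_i\phi(X_i,T_i)\,\hat w_{j+1}(t,T_i|Z_i).
$$

For $i$ in fold $j$, let $\hat\psi_i(\phi)=\psi(O_i;\hat m_{j+2},\hat w_{j+1})$. Our estimator is defined by

$$
\int\phi\,d\hat F=\frac1n\sum_{i=1}^n\hat\psi_i(\phi). \tag{2.3}
$$

The right side is linear in the values $\delta_i\phi(X_i,T_i)$. Hence, for $y\le\tau$, $\hat F$ has the form

$$
\frac1n\sum_{i=1}^n\omega_i\mathbf 1_{X_i\le x,\,T_i\le y},\qquad\text{with each }\omega_i\text{ a function of }(Z_l,T_l,\delta_l)_{l\le n}. \tag{2.4}
$$

It charges only uncensored observations, and it equals the empirical distribution function when nothing is censored.

When $X=(Z,V)$, we also consider an estimator that is not of the form (2.4). With $\phi_{v,y}=\mathbf 1_{V\le v,Y\le y}$, let

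$$
\hat F^*(z,v,y)=\frac1n\sum_{i=1}^n\mathbf 1_{Z_i\le z}\,\hat\psi_i(\phi_{v,y}). \tag{2.5}
$$

### 2.3 Comparison with other approaches

The function $\psi$ is the augmented weighting formula of Robins and Rotnitzky (1992). Local polynomial fitting on risk sets was studied by Li and Doss (1995). The use of separate subsamples for the two nuisance functions comes from Newey and Robins (2018), whose remainder has the same three terms as (3.5) below.

In continuous time, the product of the two nuisance errors becomes a Stieltjes integral. The error of a step function does not vanish in variation norm, so the usual product bound is unavailable; see Ying (2023). We handle this by making $\hat w/w$ a martingale up to a drift of order $h^\alpha$.

For the lower bounds, one of our two priors uses correlated random bumps, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Here the quantity to be recovered is the random variable $L_n(\phi;P)$, which leads to a second obstruction and to the term $4\beta+q$ in (1.1).

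## 3 Asymptotic properties

### 3.1 Assumptions

Throughout, $\alpha\ge\beta>0$ and $\alpha+\beta>q/2$. We denote by $\|\cdot\|_\alpha$ the usual Hölder norm on $[0,1]^q$, which is the $C^\alpha$ norm for integer $\alpha$. Fix a sufficiently large constant $K$. Positive constants $c,C$ may change from line to line.

**Assumptions on the model.**

**Assumption 1** *$Z$ has a density with values in $[1/K,K]$.*

**Assumption 2** *$P(T>\tau|Z=z)\ge1/K$ for all $z$.*

**Assumption 3** *The map $z\mapsto\Lambda(\cdot|z)$, with values in the atomless finite measures on $[0,\tau]$ under the variation norm, has $\|\cdot\|_\alpha$ norm at most $K$.*

**Assumption on the functions.**

**Assumption 4** *We have $|\phi|\le1$, $\phi(x,y)=0$ for $y>\tau$, and $\sup_{t\le\tau}\|m_\phi(t,\cdot)\|_\beta\le K$.*

The differentiability orders of Lopez (2009) correspond to $(\alpha,\beta,q)=(4,2,1)$. Our assumptions are stronger in using the variation norm, continuous censoring and bounded integrands. They are weaker in requiring no smoothness of the density of $Z$ and no trimming at its boundary. The laws used in our lower bounds meet both sets of smoothness requirements.

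A uniformly bounded class is called VC if it is pointwise measurable and its $L^2(Q)$ covering numbers at radius $\varepsilon\le1$ are at most $C\varepsilon^{-C}$, uniformly in $Q$. We use three classical inequalities.

**(I1)** If $\xi_1,\xi_2,\dots$ are finitely many independent variables, and $k$ of them satisfy $\sup_xP(|\xi_i-x|\le\lambda)\le1-c$, then $\sup_xP(|\sum\xi_i-x|\le D)\le C(1+D/\lambda)(ck)^{-1/2}$ (Rogozin, 1961).

**(I2)** For $p\ge2$, martingale differences satisfy $\|\sum\xi_i\|_p^2\le p\sum\|\xi_i\|_p^2$ (Rio, 2009). A martingale starting at zero satisfies $\|M_\tau\|_p\le p\|[M]_\tau^{1/2}\|_p$ (Burkholder, 1988).

**(I3)** For a bounded VC class with $\sup Ef^2\le\sigma^2\le1/4$, we have $E\sup_f|\sum_{i\le n}(f_i-Ef)|\le C\{\log(1/\sigma)+\sigma\sqrt{n\log(1/\sigma)}\}$, where $f_i$ is the value of $f$ at the $i$-th observation (Giné and Guillou, 2001, Proposition 2.1).

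### 3.2 A lower bound for all estimators

All our lower bounds use one family of laws, with $X=(Z,V)$ and $\tau=3$. Under $P_{0,0}$, the following variables are independent:

- $Z$ is uniform, and $V=\pm1$ with equal probabilities;
- $Y=2,3,4$ with probabilities $1/4,1/4,1/2$;
- $C$ is uniform on $[0,1]$ with probability $1/2$, and equals 5 otherwise.

Put $W=V(\mathbf 1_{Y=2}-\mathbf 1_{Y=3})$ and $\zeta=2\delta-1$. Let $P_{\mu,\eta}$ have density

$$
\{1+\mu(Z)W\}\{1+\eta(Z)\zeta\} \tag{3.1}
$$

with respect to $P_{0,0}$. The family $\mathcal P_0$ consists of these laws for $\mu,\eta$ supported in $Q_0=[1/4,3/4]^q$ with $\|\mu\|_\beta,\|\eta\|_\alpha\le1/2$. Let $\phi_0=\chi_0(Z)W$, where $\chi_0$ is any smooth $[0,1]$-valued function equal to 1 on $Q_0$. It may vanish near the boundary, as Lopez (2009) requires, or be identically 1.

Since $\delta=\mathbf 1_{C=5}$, the variable $C$ is independent of $(X,Y)$ given $Z$. The conditional law of $(T,\delta)$ is affine in $\eta(z)$ and does not involve $\mu$. Also, $m_{\phi_0}(t,\cdot)$ equals $\mu/2$ for $t\le2$ and $\mu/3$ for $2<t\le3$. Thus (2.1) and Assumptions 1 to 4 hold. The summand (2.2) is

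$$
\psi_{\mu,\eta}(O)=\chi_0(Z)\left[\frac{\mu(Z)}2+\frac{2\delta}{1+\eta(Z)}\Big\{W-\frac{\mu(Z)}2\Big\}\right]. \tag{3.2}
$$

**Theorem 3.1** *Let $\hat\theta_n$ be any sequence of statistics, and let $\varepsilon_n>0$ tend to zero. Then*

$$
\sup_{P\in\mathcal P_0}P\big(|\hat\theta_n-L_n(\phi_0;P)|>\varepsilon_nr_n\big)\to1 .
$$

*Moreover, there is a law $P\in\mathcal P_0$, not depending on $n$, for which the upper limit of this probability is 1.*

Applied with $\varepsilon_n^{1/2}$, the theorem excludes a remainder $O_P(\varepsilon_nr_n)$ even when no uniformity in $P$ is required. It rests on the following lemma, proved in section 6.1.

**Lemma 3.2** *Let $Q\subset Q_0$ be a cube, let $P_{\mu^\circ,\eta^\circ}\in\mathcal P_0$ have $\mu^\circ=\eta^\circ=0$ on $Q$, and let $0<a\le1/2$. For all large $n$, there are smooth $\mu,\eta$ supported in $Q$, with $\|\mu\|_\beta,\|\eta\|_\alpha\le a$, such that $P=P_{\mu^\circ+\mu,\eta^\circ+\eta}$ satisfies*

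$$
P\big(|\hat\theta_n-L_n(\phi_0;P)|\le\varepsilon_nr_n\big)\le a .
$$

**Proof of Theorem 3.1.** The first assertion follows by taking $\mu^\circ=\eta^\circ=0$.

For the second, take disjoint cubes $Q_1,Q_2,\dots\subset Q_0$. Starting from $P_{0,0}$, apply the lemma successively on these cubes, with $2\varepsilon_n$ in place of $\varepsilon_n$. This gives laws $P_l$ and increasing sample sizes $n_l$. At step $l$ we choose

$$
a_l\le c\,2^{-l-1}\min\Big\{1,\ \min_{k<l}\varepsilon_{n_k}r_{n_k},\ \min_{k<l}n_k^{-1}\Big\}.
$$

The perturbations are summable in Hölder norm and define a limit $P\in\mathcal P_0$. By (3.1), the total variation distance between samples of size $n_l$ from $P$ and from $P_l$ is at most $Cn_l\sum_{k>l}a_k\to0$. By (3.2), the two linear terms differ by at most $C\sum_{k>l}a_k\le\varepsilon_{n_l}r_{n_l}$ if $c$ is small. The assertion follows along $(n_l)$. ■

### 3.3 A representation with the optimal remainder

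We consider bandwidths with $N\ge n^c$ for some $c>0$. Call the design $(Z_i)_{i\le n}$ *regular* if, for each fold and cube, $|I_j|\le KN$ and the eigenvalues of $N^{-1}\sum_{I_j}e(Z_i)e(Z_i)'$ are at least $c_1$. For $c_1$ small enough, Bernstein's inequality shows that this fails with probability at most $Cne^{-cN}$.

Put $c_0=c_1/(2K)$. Given a regular design, Assumption 2 and Hoeffding's inequality give, for each fold and cube,

$$
P(\mathcal E_j^c)\le Ce^{-cN},\qquad \mathcal E_j=\{\lambda_{\min}(\Gamma_j(\tau))\ge c_0\}. \tag{3.3}
$$

In the proofs, we replace $\Gamma_j(t)^{-1}$ by zero unless $|I_j|\le KN$ and $\lambda_{\min}(\Gamma_j(t))\ge c_0$. Since $\Gamma_j(t)$ decreases in $t$, this changes the estimators only with probability at most $Cne^{-cN}$. The modified weights are predictable and bounded by $C/N$. Consequently $\hat m_j$, $\hat w_j$ and the variation of $\hat w_j$ are bounded by a constant.

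The next lemma is proved in section 6.2.

**Lemma 3.3** *Suppose that (2.1) and Assumptions 1 to 4 hold, and let $|\chi|\le1$. Put $R_A=\sum_{i:Z_i\in A}\chi(Z_i)\{\hat\psi_i(\phi)-\psi_i(\phi)\}$. Conditionally on a regular design, for all $p\ge2$,*

$$
|ER_A|\le CNh^{\alpha+\beta},\qquad \|R_A\|_p\le Cp^2\big(1+N^{1/2}h^\beta+Nh^{\alpha+\beta}\big). \tag{3.4}
$$

*Smoothness of $m_\phi$ is needed only on $A$. Without it, (3.4) holds with $\beta=0$.*

**Theorem 3.4** *Assume (2.1) and Assumptions 1 to 3, and take $h\asymp n^{-2/(\kappa+q)}$. For each $\phi$ satisfying Assumption 4,*

$$
\int\phi\,d\hat F=L_n(\phi)+O_P(r_n).
$$

*If $\mathcal F$ is a VC class of such functions, then*

$$
\sup_{\phi\in\mathcal F}\Big|\int\phi\,d\hat F-L_n(\phi)\Big|=O_P\big(r_n[\log n]^{5/2}\big).
$$

*Both bounds are uniform over the laws satisfying the assumptions.*

**Proof.** Since $\kappa>q$, $N$ grows polynomially. Let $R_n(\chi,\phi)=n^{-1}\sum_AR_A$. Given the design, the $h^{-q}$ variables $R_A$ are independent. By (I2) and (3.4), conditionally on a regular design,

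$$
\|R_n(\chi,\phi)\|_p\le Cp^{5/2}\big(n^{-1}h^{-q/2}+n^{-1/2}h^\beta+h^{\alpha+\beta}\big). \tag{3.5}
$$

For our choice of $h$, each term in parentheses is $O(r_n)$. Taking $p=2$ and $\chi=1$ proves the first assertion.

For later use, we prove the second assertion with $\chi$ also ranging over a VC class. On a cube $A$, we have $\sup|\hat m_j|\le CN^{-1}\sum_{I_j}|\phi(X_i,Y_i)|$. Moreover, $|m_\phi(t,z)|\le KE[|\phi|\mid Z=z]$. By linearity in $\phi$, on a regular design,

$$
|R_n(\chi,\phi)-R_n(\chi',\phi')|\le\frac Cn\sum_{i=1}^n\{f_i+E[f_i|Z_i]\},\qquad f=|\phi-\phi'|+|\chi-\chi'|. \tag{3.6}
$$

Choose $n^{-1}$-nets of both classes in $L^2(P)$. They have polynomial cardinality. Taking $p=\log n$ in (3.5) bounds the maximum over the nets by $O_P(r_n[\log n]^{5/2})$.

The functions $f$ in (3.6) with $Ef\le2/n$ form a bounded VC class, with $Ef^2\le8/n$. By (I3), $E\sup_f\sum_if_i\le C\log n$. Jensen's inequality gives the same bound for the conditional expectations. The discretization error is therefore $O_P(n^{-1}\log n)$, which is negligible. ■

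### 3.4 Representations with arbitrary summands

One could try to reduce the remainder by changing the summands. Define

$$
\Delta(\hat\theta_n,\phi,P)=\inf_f\Big\|\hat\theta_n-\frac1n\sum_{i=1}^nf(O_i)\Big\|_{L^2(P)},
$$

where the infimum is over all square integrable $f$ with $E_Pf=\int\phi\,dF$. Thus $f$ may depend on both $n$ and $P$.

**Theorem 3.5** *(i) For all large $n$, every statistic satisfies $\sup_{P\in\mathcal P_0}\Delta(\hat\theta_n,\phi_0,P)\ge c\,r_n^*$.*

*(ii) Under (2.1) and Assumptions 1 to 4, let $\hat\theta_n$ be the estimator (2.3) with $h\asymp n^{-2/(2\alpha+2\beta+q)}$, truncated to $[-n,n]$. Then $\Delta(\hat\theta_n,\phi,P)\le Cr_n^*$ for all large $n$, uniformly in $P$.*

By (1.1), changing the summands improves the rate exactly when $\alpha>\beta+q/2$. Part (ii) uses the following lemma, proved in section 6.3.

**Lemma 3.6** *In the setting of (ii), there is a function $f=f_{n,P}$ with $|f|\le C$ and $E[f|Z]=E[\phi|Z]$ such that $R'_A=\sum_{i:Z_i\in A}\{\hat\psi_i(\phi)-f(O_i)\}$ satisfies*

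$$
\|R'_A\mathbf 1_{\rm regular}\|_2\le C(1+Nh^{\alpha+\beta}).
$$

**Proof of Theorem 3.5.** (ii) Given the design, the $R_A'$ are independent and have the same means as the $R_A$ with $\chi=1$. Hence $\|n^{-1}\sum_AR_A'\mathbf 1_{\rm regular}\|_2\le C(n^{-1}h^{-q/2}+h^{\alpha+\beta})\le Cr_n^*$. After truncation, the exceptional event of section 3.3 contributes a negligible amount.

(i) We average a second order information inequality, of the type introduced by Bhattacharyya (1946), over a family of priors. Let $\Delta$ be the supremum in (i), which we may assume finite.

Take $h$ as in (ii), and divide $Q_0$ into cubes $A$ of side $h$. Let $B_A$ be the rescaling to $A$ of a fixed nonzero smooth function $B$, compactly supported in $(0,1)^q$. Put $b=ah^\beta$ and $b'=ah^\alpha$. For $x_A,y_A\in[-1,1]$, let

$$
\nu=b\sum_Ax_AB_A,\qquad\eta=b'\sum_Ay_AB_A,\qquad\mu=\nu/(1+\eta).
$$

For a small constant $a$, these laws belong to $\mathcal P_0$. The observation $O$ has density $p=1+\eta\zeta+\nu\delta W$ relative to its law under $P_{0,0}$, and the target is $\theta=\frac12\int\nu/(1+\eta)$.

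The function $H(x,y)=E\hat\theta_n$ is a polynomial, and $|H-\theta|\le\Delta$. Since $p$ is affine in $(x,y)$, for any numbers $|c_A|\le1$,

$$
\sum_Ac_A\frac{\partial^2H}{\partial x_A\partial y_A}=E[\hat\theta_nU],\qquad U=bb'\sum_{i\ne l}\sum_Ac_A\frac{B_A(Z_i)\delta_iW_i}{p(O_i)}\,\frac{B_A(Z_l)\zeta_l}{p(O_l)}.
$$

Both fractions are centered. Thus $U$ is a degenerate $U$-statistic, orthogonal to every sum $\sum_if(O_i)$. As the bumps have disjoint supports, $EU^2\le Cn^2(bb')^2h^q\le C$. It follows that

$$
\Big|\sum_Ac_A\frac{\partial^2H}{\partial x_A\partial y_A}\Big|\le C\Delta. \tag{3.7}
$$

For $0\le s\le1/2$, let $\mathbb E_s$ be the expectation when the pairs $(x_A,y_A)$ are independent with density $(1+sxy)/4$. Integrating by parts in $x_A$ and $y_A$ gives

$$
\frac d{ds}\mathbb E_sH=\mathbb E_s\sum_A\frac{(1-x_A^2)(1-y_A^2)}{4(1+sx_Ay_A)}\,\frac{\partial^2H}{\partial x_A\partial y_A}.
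$$

By (3.7) and $|H-\theta|\le\Delta$, we get $|\mathbb E_{1/2}\theta-\mathbb E_0\theta|\le C\Delta$. On the other hand, $\mathbb E_s[x_A|y_A]=sy_A/3$, so

$$
\mathbb E_s\theta=-\frac{s\,bb'}{6}\sum_A\int B_A(z)^2\,\mathbb E_0\Big[\frac{y_A^2}{1+b'y_AB_A(z)}\Big]dz .
$$

The sum is bounded away from zero. Therefore $\Delta\ge c\,bb'\ge c\,r_n^*$. ■

### 3.5 The distribution function

Let $q=1$ and $X=(Z,V)$. The indicator $\mathbf 1_{Z\le z}\phi_{v,y}$ is discontinuous in the index, so Theorem 3.4 does not cover it. For an estimator $F_n$ of $F$, put

$$
\mathcal R(F_n)=\sup_{z,\,v,\,y\le\tau}\big|F_n(z,v,y)-L_n(\mathbf 1_{Z\le z}\phi_{v,y})\big|.
$$

**Theorem 3.7** *Let $\varepsilon_n>0$ tend to zero.*

*(i) Under $P_{0,0}$, every estimator of the form (2.4) satisfies $P(\mathcal R(F_n)>\varepsilon_nn^{-3/4})\to1$.*

*(ii) Assume (2.1) and Assumptions 1 to 3, and let all $\phi_{v,y}$ with $y\le\tau$ satisfy Assumption 4 with $\beta\ge1$. Then*

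$$
\mathcal R(\hat F)=O_P(n^{-3/4}[\log n]^{5/2})\ \text{ for }h\asymp n^{-1/2},\qquad
\mathcal R(\hat F^*)=O_P(r_n[\log n]^{5/2})\ \text{ for }h\asymp n^{-2/(\kappa+1)}.
$$

*(iii) For every estimator, some $P\in\mathcal P_0$ satisfies $\limsup P(\mathcal R(F_n)>\varepsilon_nr_n)=1$.*

The laws in $\mathcal P_0$ satisfy the assumptions of (ii) when $\beta\ge1$. In (i), the weights may be signed and may be chosen with knowledge of the law. They have to follow a random walk along $Z$, and doing so creates noise along $V$. The corresponding cost of following a Brownian path was studied by Lifshits and Setterqvist (2015).

**Proof.** (i) Put $d_i=(\omega_i-2\delta_i)\mathbf 1_{T_i\le3}$. Under $P_{0,0}$, the summands (2.2) for $\mathbf 1_{Z\le z,Y\le3}$ and for $V\mathbf 1_{Y\le3}=\phi_{1,3}-2\phi_{-1,3}$ are respectively

$$
\mathbf 1_{Z\le z}(2\delta\mathbf 1_{T\le3}-\zeta/2)\qquad\text{and}\qquad2\delta V\mathbf 1_{T\le3}.
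$$

Therefore $\mathcal R(F_n)\le\varepsilon_nn^{-3/4}$ implies

$$
\sup_z\Big|\sum_{Z_i\le z}(d_i+\zeta_i/2)\Big|\le\varepsilon_nn^{1/4},\qquad\Big|\sum_{i=1}^nd_iV_i\Big|\le3\varepsilon_nn^{1/4}. \tag{3.8}
$$

Order the observations by $Z$ and form consecutive blocks of length $\lfloor n^{1/2}\rfloor$. The $\zeta_i$ are independent signs. With probability tending to one, at least $cn^{1/2}$ blocks have $|\sum\zeta_i|\ge n^{1/4}$. For large $n$, the first inequality in (3.8) forces $|\sum d_i|\ge n^{1/4}/4$ on each such block, and hence $\sum d_i^2\ge1/16$.

Now condition on all $(Z_i,T_i,\delta_i)$. This fixes the $d_i$, while the $V_i$ remain independent signs. On each of these blocks, $\sum d_iV_i$ is symmetric, and the Paley-Zygmund inequality gives $P(|\sum d_iV_i|\ge1/8)\ge3/16$. By (I1) with $\lambda=1/16$, the second inequality in (3.8) has conditional probability at most $C(n^{-1/4}+\varepsilon_n)\to0$.

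(ii) The remainder of $\hat F^*$ is $R_n(\mathbf 1_{\cdot\le z},\phi_{v,y})$, which was bounded uniformly in the proof of Theorem 3.4.

For $\hat F$, fix $(z,v,y)$. The intervals $A$ to the right of $z$ contribute nothing. Those to the left obey (3.5), which is at most $Cp^{5/2}n^{-3/4}$. For the interval containing $z$, Lemma 3.3 with $\beta=0$ gives $\|R_A\|_p\le Cp^2n^{1/4}$. We conclude by the same discretization, which did not use smoothness.

(iii) Take $\chi_0=1$. On the support of the laws in $\mathcal P_0$, $\phi_0$ is a fixed linear combination of the four functions $\phi_{\pm1,2}$ and $\phi_{\pm1,3}$. Apply Theorem 3.1 to the same combination of values of $F_n$. ■

## 4 Applications

### 4.1 Normal approximation

In the setting of Theorem 3.4, suppose that $\sigma^2=\operatorname{Var}\psi_1(\phi)>0$. By (3.5) with $p=\log n$, the remainder exceeds $Cr_n[\log n]^{5/2}$ with probability $O(n^{-1})$. Since the summands are bounded, the Berry-Esseen theorem gives

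$$
\sup_x\Big|P\Big(\frac{\sqrt n}\sigma\int\phi\,d(\hat F-F)\le x\Big)-\Phi(x)\Big|=O\big(n^{1/2}r_n[\log n]^{5/2}\big),
$$

where $\Phi$ is the standard normal distribution function. For $(\alpha,\beta,q)=(4,2,1)$, this is $n^{-2/5}$ up to the logarithm. A remainder of order $n^{-2/3}$ corresponds to $n^{-1/6}$.

### 4.2 Means with missing data

Under $\mathcal P_0$, the triple $(Z,\delta,\delta W)$ is an observation whose outcome is missing at random. The regression function is $\mu/2$ and the response probability is $(1+\eta)/2$. With $\chi_0=1$, (3.2) is the usual uncentered efficient influence function of the mean.

The minimum over $h$ of the three terms in (3.5) is of order $r_n$. Theorem 3.1 therefore shows that, for this problem, no estimator improves on the remainder rate taken as a benchmark by Newey and Robins (2018). This holds whenever the response probability is at least as smooth as the regression function and $\alpha+\beta>q/2$.

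## 5 Conclusion

Under Assumptions 1 to 4 with the differentiability orders of Lopez (2009), the remainder exponent $2/3$ can be raised to $9/10$, and no estimator goes further with the same summands. Arbitrary summands give the exponent $12/13$. For the distribution function, weights that ignore the covariates other than the index are limited to $3/4$, however smooth the law is. We have not determined the logarithmic factors in the uniform results, and our estimators use the values of $\alpha$ and $\beta$.

## 6 Technicalities

### 6.1 Proof of Lemma 3.2

We allow $\hat\theta_n$ to use the complete data $(X_i,Y_i,C_i)$. Take $h\asymp n^{-2/(\kappa+q)}$, and divide $Q$ into $k\asymp h^{-q}$ cubes $A$. Let $B_A$ be bumps as in section 3.4. We normalize $B$ so that $\|h^\gamma\sum_A\pm B_A\|_\gamma\le1$ for $\gamma=\alpha,\beta$. Let $\sigma_A$ be independent uniform signs.

With probability tending to one, every $A$ contains at most $2N$ design points and $\sum_iB_A(Z_i)^2\ge cN$. The design has the same law under all hypotheses, so we may restrict to such designs when conditioning. Let $L_n^\circ=L_n(\phi_0;P_{\mu^\circ,\eta^\circ})$, which is a statistic. It suffices to bound the probability in the lemma on average over a prior.

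*Case 1: $\alpha\ge\beta+q/2$.* Take $\eta=0$ and $\mu=b\sum\sigma_AB_A$, with $b=ah^\beta$. Then $Nb^2\asymp1$ and $r_n\asymp bn^{-1/2}$. By (3.2),

$$
L_n(\phi_0;P)-L_n^\circ=-\frac b{2n}\sum_A\sigma_A\xi_A,\qquad\xi_A=\sum_iB_A(Z_i)\zeta_i .
$$

Given the data, the $\sigma_A$ are independent, with log-odds

$$
\sum_i\log\frac{1+bB_A(Z_i)W_i}{1-bB_A(Z_i)W_i}.
$$

Given the design, these log-odds have second moment at most $C(Nb^2+N^2b^4)\le C$. They are independent of $\xi_A$, and $P(|\xi_A|\ge cN^{1/2})\ge c$ by the Paley-Zygmund inequality. The cubes are conditionally independent. Hence, with probability tending to one, at least $ck$ cubes have both $|\xi_A|\ge cN^{1/2}$ and log-odds bounded by $C$ in absolute value.

Apply (I1) to $\sum\sigma_A\xi_A$ given the data, with $\lambda\asymp N^{1/2}$ and $D=2n\varepsilon_nr_n/b\asymp\varepsilon_n(kN)^{1/2}$. The posterior probability that $L_n(\phi_0;P)$ is within $\varepsilon_nr_n$ of $\hat\theta_n$ is at most $C(k^{-1/2}+\varepsilon_n)$, which tends to zero.

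*Case 2: $\alpha<\beta+q/2$.* Fix an integer $J>2/a$. Put $a_n=\max(\varepsilon_n^{1/4},1/\log n)$, $b=a_nh^\beta$ and $b'=a_nh^\alpha\le b$. For $l=0,\dots,J$, let $\Pi_l$ be the law of the sample under the prior

$$
\mu=b\sum_A\sigma_AB_A,\qquad\eta=(l/J)\,b'\sum_A\sigma_AB_A.
$$

In this case $Nb^2\to0$.

We first show that these mixtures are indistinguishable. Fix the design and a cube. Separating the even and odd parts in $\sigma=\pm1$, write

$$
\prod_i\{1+\sigma bB_A(Z_i)W_i\}=u+\sigma v,\qquad\prod_i\{1+\sigma(l/J)b'B_A(Z_i)\zeta_i\}=u'+\sigma v'.
$$

The mixture density on the cube is $uu'+vv'$ under $\Pi_l$, and $u$ under $\Pi_0$. Under $P_{0,0}$, the pairs $(u,v)$ and $(u',v')$ are independent. Expanding the products gives

$$
Ev=0,\qquad Ev^2\le CNb^2,\qquad Ev'^2\le CNb'^2,\qquad E(u'-1)^2\le CN^2b'^4.
$$

Also $u\ge(u^2-v^2)^{1/2}\ge(1-b^2)^N\ge c$. The chi-square divergence on the cube is therefore

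$$
E\,\frac{\{u(u'-1)+vv'\}^2}{u}=E(u'-1)^2+E[v^2/u]\,Ev'^2\le CN^2b^2b'^2.
$$

The sum over the cubes is at most $Ca_n^4n^2h^{2\alpha+2\beta+q}\le Ca_n^4$. Thus $\|\Pi_l-\Pi_0\|_{TV}\to0$.

We next separate the linear terms. For $Z\in Q$, (3.2) shows that the summands of $L_n(\phi_0;P)$ and $L_n^\circ$ differ by at most $Cb$, and that their difference has conditional mean $-\mu\eta/2$ under $P$. Outside $Q$ they coincide. Hence $L_n(\phi_0;P)-L_n^\circ$ has mean $-lD_n$, where

$$
D_n=\frac{bb'}{2J}\sum_A\int B_A^2\asymp a_n^2r_n .
$$

Its standard deviation is at most $Cbn^{-1/2}=o(D_n)$, because $n^{1/2}h^\alpha$ grows polynomially. Moreover, $\varepsilon_nr_n=o(D_n)$.

The events $\{|\hat\theta_n-L_n^\circ+lD_n|\le D_n/3\}$ are disjoint, so one of them has $\Pi_0$-probability at most $1/J$. For that $l$, the prior average of the probability in the lemma is at most $1/J+o(1)<a$. ■

### 6.2 Proof of Lemma 3.3

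We condition on a regular design and treat the observations of one fold $j$. Note that $e^{-cN}\le Ch^\alpha$ and $e^{-cN/p}\le CpN^{-1/2}$.

*Step 1: the weights.* Fix any fold, a point $z\in A$ and $s\le\tau$. Let $\rho(t)=\hat w(s,t|z)w(s|z)/w(t|z)$ for $t\ge s$. This process is bounded and $\rho(s)=1$. Censoring times in $[0,\tau]$ are almost surely distinct, so

$$
d\rho(t)=\rho(t-)\Big\{\sum_i\ell_i(t,z)\,dM_i(t)+d\Xi(t)\Big\},\qquad d\Xi(t)=\sum_i\ell_i(t,z)\,d\Lambda(t|Z_i)-d\Lambda(t|z).
$$

Expand $\Lambda(\cdot|Z_i)$ around $z$. By Assumption 3, the Taylor remainder is a measure of variation at most $Ch^\alpha$. The weights reproduce polynomials unless they have been set to zero, which does not happen on the event $\mathcal E$ of (3.3). Thus

$$
|d\Xi|\le d\nu_z+\mathbf 1_{\mathcal E^c}\,d\Lambda(\cdot|z),
$$

where the measure $\nu_z$ depends only on the design and has mass at most $Ch^\alpha$.

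Let $U$ be a bounded measurable process, independent of this fold. We claim that

$$
\Big\|\int U\,d\rho\Big\|_p\le C(pN^{-1/2}+h^\alpha)\sup_t\|U(t)\|_p,\qquad\Big|E\int U\,d\rho\Big|\le Ch^\alpha\sup_t|EU(t)|. \tag{6.1}
$$

Include $U$ in the initial sigma-field. The martingale part of the integral has quadratic variation at most $CN^{-2}\sum_iU(T_i\wedge\tau)^2$. By independence, $\|U(T_i\wedge\tau)\|_p\le\sup_t\|U(t)\|_p$. So (I2) gives the first bound for this part, and Minkowski's inequality with (3.3) gives it for the drift. In the expectation, the martingale part vanishes, and independence lets us replace $U$ by $EU$ in the drift. This proves (6.1).

Taking $U$ to be an indicator, we get

$$
\|\rho(t)-1\|_p\le C(pN^{-1/2}+h^\alpha),\qquad|E\rho(t)-1|\le Ch^\alpha. \tag{6.2}
$$

*Step 2: the regression.* Write $\hat m=\hat m_{j+2}$. For fixed $t$, let $\gamma_i=\delta_i\phi(X_i,T_i)w(T_i|Z_i)/w(t|Z_i)$. Then $E[\gamma_i|T_i\ge t,Z_i]=m(t,Z_i)$. With sums over $I_{j+2}$,

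$$
\begin{aligned}
\hat m(t,z)-m(t,z)={}&\sum_i\ell_i(t,z)\{\gamma_i-m(t,Z_i)\}+\Big\{\sum_i\ell_i(t,z)m(t,Z_i)-m(t,z)\Big\}\\
&+\sum_i\ell_i(t,z)\{\delta_i\phi(X_i,T_i)\hat w_{j+3}(t,T_i|Z_i)-\gamma_i\}.
\end{aligned} \tag{6.3}
$$

Given the risk set at $t$, the first sum has independent centered terms bounded by $C/N$. The second term is bounded by $Ch^\beta+\mathbf 1_{\mathcal E_{j+2}^c}$. This is the only use of the smoothness of $m$, and without smoothness the term is bounded by $C$. For the third term, condition on fold $j+2$ and apply (6.2) to fold $j+3$. Since $\alpha\ge\beta$, we obtain, uniformly in $t$ and $z\in A$,

$$
\|\hat m-m\|_p\le C(pN^{-1/2}+h^\beta),\qquad|E\hat m-m|\le Ch^\beta. \tag{6.4}
$$

*Step 3: the sum over fold $j$.* Fix $i\in I_j$, omit the argument $Z_i$, and write $\hat w=\hat w_{j+1}$ and $\rho=\hat w/w$. Integrate $\hat\psi_i$ over $O_i$, keeping the other folds fixed. Its uncensored part has mean

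$$
E[\phi\,\rho(Y)|Z_i]=E[\phi|Z_i]+\int_0^\tau mS\,d\rho .
$$

Since $d\rho=w^{-1}d\hat w-\rho\,d\Lambda$, its other two parts have total mean $-\int_0^\tau\hat mS\,d\rho$. The conditional mean of $\hat\psi_i-\psi_i$ is therefore

$$
D_i=-\int_0^\tau(\hat m-m)S\,d\rho. \tag{6.5}
$$

The process $\hat m$ is independent of fold $j+1$. Hence (6.1) and (6.4) give

$$
\|D_i\|_p\le C(pN^{-1/2}+h^\alpha)(pN^{-1/2}+h^\beta),\qquad|ED_i|\le Ch^{\alpha+\beta}. \tag{6.6}
$$

Next, on $(0,T_i\wedge\tau]$,

$$
\int\hat m\,d\hat w-\int m\,dw=\int\hat m\,w\,d\rho+\int(\hat m\rho-m)\,dw. \tag{6.7}
$$

Condition on $O_i$. Apply (6.1) to the first integral on the right. Apply (6.2) and (6.4) to the second integral and to the terms of $\psi$ evaluated at $T_i$. This gives $\|\hat\psi_i-\psi_i\|_p\le C(pN^{-1/2}+h^\beta)$.

Given the other folds, the variables $\hat\psi_i-\psi_i-D_i$ are independent and centered. By (I2),

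$$
\Big\|\sum_{i\in I_j}\chi(Z_i)(\hat\psi_i-\psi_i-D_i)\Big\|_p\le Cp^{3/2}(1+N^{1/2}h^\beta).
$$

Adding the at most $KN$ terms bounded in (6.6), and summing over the four folds, proves (3.4). ■

### 6.3 Proof of Lemma 3.6

For this bandwidth, $Nh^{2\alpha}\le C$, so that $h^\alpha\le CN^{-1/2}$. We now average over the design as well. We write $O_2(x)$ for a variable whose $L^2$ norm is at most $Cx$ on the event that the designs of the folds involved are regular.

Fix a cube $A$. For any bounded deterministic function $u$ and any fold,

$$
N^{-1}\sum_{i\in I_j}u(O_i)=(4h^q)^{-1}E[u(O)\mathbf 1_{Z\in A}]+O_2(N^{-1/2}). \tag{6.8}
$$

This remains true conditionally on any one design point, since one observation changes the average by $O(N^{-1})$.

In particular, $\Gamma_j(t)=\bar\Gamma(t)+O_2(N^{-1/2})$, where $\bar\Gamma(t)$ is deterministic. Its eigenvalues are at least $2c_0$ if $c_1$ was chosen small enough. The modified inverse of $\Gamma_j(t)$ is therefore $\bar\Gamma(t)^{-1}+O_2(N^{-1/2})$.

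The last sum in (6.3) is $O_2(N^{-1/2})$. Applying (6.8) to $\sum_i\ell_i\gamma_i$, whose factors are all bounded, we get

$$
\hat m_j(t,z)=\bar m(t,z)+O_2(N^{-1/2}). \tag{6.9}
$$

Here $\bar m$ is bounded, deterministic and the same for all folds. By (6.4), $|\bar m-m|\le C(h^\beta+N^{-1/2})$.

Put $\bar\psi_i=\psi(O_i;\bar m,w)$. The calculation leading to (6.5), with $\rho=1$, gives $E[\bar\psi_i|Z_i]=E[\phi|Z_i]$. Repeat Step 3 of section 6.2, conditioning only on the designs of folds $j$ and $j+1$. Use $\bar m$ in place of $m$ in (6.7), and (6.9) in place of (6.4). This gives $\sum_{I_j}(\hat\psi_i-\bar\psi_i-D_i)=O_2(1)$. By (6.1) and (6.9), replacing $\hat m$ by $\bar m$ in $D_i$ costs $O_2(N^{-1})$. Therefore

$$
\sum_{i\in I_j}(\hat\psi_i-\bar\psi_i)=-\sum_{i\in I_j}\int_0^\tau(\bar m-m)(t,Z_i)S(t|Z_i)\,d\rho(t|Z_i)+O_2(1).
$$

The drift of $\rho$ contributes $O_2(Nh^\alpha\sup|\bar m-m|)=O_2(1+Nh^{\alpha+\beta})$. The martingale part contributes $-\sum_{l\in I_{j+1}}\int_0^\tau\hat v(t)'e(Z_l)\,dM_l(t)$, where

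$$
\hat v(t)=\Gamma_{j+1}(t)^{-1}\,\frac1N\sum_{i\in I_j}e(Z_i)(\bar m-m)(t,Z_i)S(t|Z_i)\rho(t-|Z_i).
$$

By (6.2) and (6.8), $\hat v(t)=\bar v_A(t)+O_2(N^{-1/2})$, also conditionally on $Z_l$. The vector $\bar v_A$ is bounded, deterministic and the same for all folds. By the martingale isometry, replacing $\hat v$ by $\bar v_A$ in the sum over $l$ costs $O_2(1)$.

Summing over the four folds proves the lemma, with

$$
f(O)=\psi(O;\bar m,w)-\int_0^\tau\bar v_A(t)'e(Z)\,dM(t)\qquad\text{for }Z\in A.\qquad■
$$
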